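# The Exact Breakdown Point of P-values in Logistic Regression with Signals of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensionality at which the conventional normal theory for one coefficient of a logistic regression stops being valid. The design is correlated Gaussian or uniform orthonormal, and the true coefficient vector is unrestricted. Let $\gamma_n$ be the standard deviation of the linear predictor. For a null coefficient, the theory holds if and only if $p\max(1,\gamma_n)/n\to0$. We find the limit law of the Wald and likelihood ratio statistics at the critical scale, including the regime $\gamma_n\to\infty$, $p/n\to0$, which proportional asymptotics does not cover. Nonzero coefficients have a second sharp threshold. For dense signals of constant size, the two breakdown points are $n^{2/3}$ and $n^{2/5}$. These results answer a question of Fan, Demirkaya and Lv and correct their threshold for the global null.

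## 1. Introduction

A fitted regression is usually read through its p-values, one for each covariate given all the others. They rest on a normal approximation derived for a fixed number $p$ of covariates and a growing sample size $n$. It is therefore important to know how large $p$ may be.

For least squares, small leverages suffice [13], so regular designs allow $p=o(n)$. In nonlinear models, the bias of the maximum likelihood estimator (MLE) can already matter when $p\asymp n^{1/2}$ [15, 16]. Fan, Demirkaya and Lv [11] studied the logistic model, in which the responses are conditionally independent and
$$P(y_i=1\mid X)=\mu(\theta_i),\qquad \theta=X\beta_0,\qquad \mu(x)=(1+e^{-x})^{-1}. \tag{1}$$
Their main results, Theorems 2 and 3 of the 2017 version, state that coordinatewise asymptotic normality fails at $p\asymp n^{2/3}$ when $\beta_0=0$ and the design is uniform orthonormal or Gaussian. They left open how the breakdown point depends on the number of signals, their magnitude and the correlations among covariates.

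We answer this question for both designs. For a null coefficient, all three features act through the standard deviation $\gamma_n$ of $\theta_i$, and the breakdown point is
$$p\asymp n/\max(1,\gamma_n).$$
Nonuniformity can therefore begin at $p\asymp n^{\alpha_0}$ for any $\alpha_0\in(0,1]$.

Under the global null it begins only at $p\asymp n$, so the two theorems of [11] do not hold as stated. Their proof treats the MLE as exactly Gaussian in $\mathbb R^p$ and compares sums of $p$ variances more finely than coordinatewise convergence permits. Under the global null, $n^{2/3}$ is instead the threshold for the likelihood ratio test of all $p$ coefficients at once [6].

Two lines of later work are closest to ours. The first assumes that $p/n$ has a positive limit and $\gamma_n$ a finite one. It gives the existence threshold of the MLE [4] and the limit laws of the MLE and the likelihood ratio statistic [18, 19, 21]. For bounded $\gamma_n$, parts (a) and (c) of our Theorem 2 essentially recover these results. The second allows strong signals [5, 7, 12, 14]. In particular, Chardon, Lerasle and Mourtada [5] show that a sample size of order $p\gamma_n$ governs the existence and the risk of the MLE. Such bounds hold up to constants and do not decide whether a p-value is uniform.

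Our contributions are a necessary and sufficient condition for validity at all signal strengths, the exact limit theory when $\gamma_n\to\infty$, and the threshold for nonzero coefficients under strong signals.

Section 2 treats low dimensions and Section 3 contains the main results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Characterizations of p-values in low dimensions

### 2.1. Maximum likelihood estimation and designs

The dimensionality $p\ge2$, the vector $\beta_0$, the matrix $\Sigma$ and the tested index $j$ may all depend on $n$. We assume model (1) with one of two designs.

* **Design G.** The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ nonsingular. Put $\gamma_n^2=\beta_0^T\Sigma\beta_0$.
* **Design U.** The matrix $n^{-1/2}X$ is uniform on the Stiefel manifold $V_p(\mathbb R^n)$. Put $\gamma_n=\|\beta_0\|$.

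Define
$$\Gamma_n=\max(1,\gamma_n),\qquad N=n/\Gamma_n,\qquad \kappa_n=p/N .$$
The number of observations with $|\theta_i|\le1$ is of order $N$, so $N$ is an effective sample size.

Write $\psi=1-\mu$, $w=\mu\psi$ and $t(x)=\tanh(x/2)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. The information matrix is $A(\beta)=X^T\mathrm{diag}\{w(X\beta)\}X$. For the MLE $\hat\beta$, put
$$T_j^0=\frac{\hat\beta_j-\beta_{0,j}}{\{A(\beta_0)^{-1}\}_{jj}^{1/2}},\qquad T_j=\frac{\hat\beta_j-\beta_{0,j}}{\{A(\hat\beta)^{-1}\}_{jj}^{1/2}} .$$
The statistic $T_j^0$ is the one studied in [11]. Software reports the Wald p-value $2\Phi(-|T_j|)$. We say that the MLE exists if the likelihood has a unique maximizer, and otherwise set both statistics to $\infty$. Let $\Lambda_j$ be twice the log-likelihood ratio for the hypothesis $\beta_j=0$.

### 2.2. Conventional p-values in low dimensions

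**Theorem 1 (Asymptotic normality).** *Under either design, if $\beta_{0,j}=0$ and $\kappa_n\to0$, then $T_j^0$ and $T_j$ converge in distribution to $N(0,1)$, and $\Lambda_j$ converges in distribution to $\chi_1^2$.*

There is no logarithmic loss, and no assumption on sparsity or on the condition number of $\Sigma$.

## 3. Nonuniformity of p-values in diverging dimensions

### 3.1. The critical regime

Suppose that $\gamma_n\to\gamma\in[0,\infty]$. Put $a_0=\min(1,\gamma)$ and $\Gamma=\max(1,\gamma)$. Let $\Pi$ be the measure on $\mathbb R^2$ with density
$$2\mu(a_0s)\,\phi(s/\Gamma)\,\phi(z),$$
where $s/\infty=0$. Its total mass is $\Gamma$, which is infinite for diverging signals. We write $S,Z$ for the coordinate functions, $\langle f\rangle=\int f\,d\Pi$ and $\|f\|=\langle f^2\rangle^{1/2}$. With $x_-=\max(-x,0)$, define
$$\kappa^*(\gamma)=\min_{a\in\mathbb R}\langle(aS+Z)_-^2\rangle .$$
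The minimum is attained, by lower semicontinuity and coercivity. It is finite and positive, and taking $a=0$ shows that $\kappa^*\le\Gamma/2$.

For finite $\gamma$, the ratio $\kappa^*/\Gamma$ is the curve of Candès and Sur [4]. For $\gamma=\infty$, integration over $s$ gives
$$\kappa^*(\infty)=\min_{a>0}\frac{E|Z+a\zeta|^3}{3a\sqrt{2\pi}},$$
where $Z$ is standard normal and $\zeta$ is an independent standard logistic variable.

Given $a\in\mathbb R$ and $\sigma,\lambda>0$, with $a>0$ if $\gamma=\infty$, define $u$, $m$ and $R$ by
$$u=aS+\sigma Z,\qquad m=u+\lambda\psi(m),\qquad R=\psi(m). \tag{2}$$
Consider the system
$$\langle SR\rangle=0,\qquad \lambda\langle ZR\rangle=-\kappa\sigma,\qquad \lambda^2\langle R^2\rangle=\kappa\sigma^2. \tag{3}$$

**Proposition 1.** *Let $\gamma\in[0,\infty]$ and $0<\kappa<\infty$. System (3) has a solution if and only if $\kappa<\kappa^*(\gamma)$. The solution $(a_*,\sigma_*,\lambda_*)$ is unique, and*
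$$\tau^2(\gamma,\kappa):=\sigma_*^2/\lambda_*>1 .$$

For finite $\gamma$, (3) is a rescaling of the system in [18]. Its solvability is studied in [3], the inflation is reported in [18, 19, 21], and a related overconfidence property is proved for small $\kappa$ in [2]. We need the case $\gamma=\infty$ too, and give one proof for all $\gamma$.

### 3.2. Main results

**Theorem 2 (Critical dimensions).** *Under either design, let $\beta_{0,j}=0$, $N\to\infty$, $\gamma_n\to\gamma\in[0,\infty]$ and $\kappa_n\to\kappa\in(0,\infty]$.*

*(a) If $\kappa<\kappa^*(\gamma)$, then $T_j\to N(0,\tau^2)$ and $\Lambda_j\to\tau^2\chi_1^2$ in distribution. Both tests therefore exceed every nominal level in $(0,1)$ in the limit.*

*(b) If $\kappa=\kappa^*(\gamma)$, then $|T_j^0|\to\infty$ in probability.*

*(c) If $\kappa>\kappa^*(\gamma)$, then the probability that the MLE exists tends to zero.*

**Theorem 3 (Exact breakdown point).** *Under either design, let $\beta_{0,j}=0$, with $p$ and $\beta_0$ otherwise arbitrary.*

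*(a) The statistics $T_j^0$ and $T_j$ both converge in distribution to $N(0,1)$ if and only if*
$$p\max(1,\gamma_n)/n\to0. \tag{4}$$

*(b) Suppose that no limit point of $(\gamma_n,\kappa_n)$ lies on the curve $\kappa=\kappa^*(\gamma)$. Then the Wald p-value is asymptotically uniform if and only if (4) holds.*

*(c) If $\beta_0=0$, then $T_j^0\to N(0,1)$ in distribution if and only if $p/n\to0$.*

A nonzero coefficient can lose its normal approximation well inside the range (4). Under Design G, define the standardized coefficient $B_j=\beta_{0,j}/(\Sigma^{-1})_{jj}^{1/2}$, which satisfies $|B_j|\le\gamma_n$. For $\theta\sim N(0,\gamma_n^2)$, put
$$\nu_0=Ew(\theta),\qquad \nu_1=E\{\theta\,t(\theta)w(\theta)\},\qquad \nu_2=E\{\theta^2w(\theta)\},$$
$$\Delta_j=\frac p{\sqrt n}\cdot\frac{\nu_1}{2\nu_0\nu_2}\cdot\frac{B_j}{\{B_j^2/\nu_2+(1-B_j^2/\gamma_n^2)/\nu_0\}^{1/2}} .$$

**Theorem 4 (Nonzero coefficients).** *Under Design G, assume (4) and $\liminf\gamma_n>0$. Then each of $T_j^0$ and $T_j$ has the form $\zeta_n+\Delta_j\{1+o_P(1)\}$, where $\zeta_n\to N(0,1)$ in distribution. Each converges in distribution to $N(0,1)$ if and only if*
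$$p^2\gamma_n\min(1,B_j^2)/n\to0 .$$

## 4. Examples

Take Design G with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. Let $\beta_0$ have $s<p$ nonzero entries, each of constant order. This covers the Gaussian designs simulated in [11]. Then $\gamma_n\asymp\sqrt s$, and Theorems 3 and 4 give the following breakdown points.

| Signals | Null coefficient | Nonzero coefficient |
|---|---|---|
| $s=0$ | $p\asymp n$ | not applicable |
| fixed $s\ge1$ | $p\asymp n$ | $p\asymp n^{1/2}$ |
| general $s\ge1$ | $p\sqrt s\asymp n$ | $p^2\sqrt s\asymp n$ |
| $s\asymp p$ | $p\asymp n^{2/3}$ | $p\asymp n^{2/5}$ |

The exponent $2/3$ thus does occur for null p-values, but it belongs to dense signals. The exponent $2/5$ lies below the range $[1/2,2/3]$ anticipated in [11].

Larger signals move the breakdown earlier still. A single coefficient of size $n^{1-\alpha_0}$ makes the p-values of the null coefficients nonuniform at $p\asymp n^{\alpha_0}$.

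## 5. Discussions

For these designs, $p$ should be compared with the number of observations whose outcome is uncertain. A small ratio $p/n$ gives no protection when the response is highly predictable.

The results have three limitations. On the curve $\kappa=\kappa^*(\gamma)$ we prove failure for $T_j^0$ only, which explains the proviso in Theorem 3(b). Below the curve we prove failure for the computable statistics $T_j$ and $\Lambda_j$, and for $T_j^0$ only under the global null. Finally, as in the theorems of [11], there is no intercept, and the proofs rely on rotational invariance.

## Appendix A. Proofs of main results

### A.1. Preliminaries

We write w.h.p. for "with probability tending to one". Passing to subsequences, we always assume that $\gamma_n\to\gamma\in[0,\infty]$. Put $a_n=\min(1,\gamma_n)$ and $\ell(x)=\log(1+e^{-x})$.

**Canonical form.** Let $\beta_{0,j}=0$. Under Design G, whiten and rotate the covariates as in [21], so that the first column carries the signal and the last coefficient is the tested one.

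Under Design U, rotate in the same way and realize $n^{-1/2}X$ by Gram–Schmidt from a standard Gaussian matrix. Then replace columns $2,\dots,p$ by the Gaussian columns. This triangular reparametrization leaves the three statistics for the last coefficient unchanged.

Finally, multiply the first column by $\Gamma_n$ and row $i$ by $2y_i-1$. Denote the resulting matrix again by $X$, with rows $x_i=(S_i,g_i)$. The negative log-likelihood and its Hessian are
$$L(\beta)=\sum_i\ell(aS_i+g_i^Tb),\qquad H(\beta)=\sum_iw(x_i^T\beta)x_ix_i^T,\qquad \beta=(a,b).$$
The true parameter is $\beta^0=(a_n,0)$. The matrix $G$ with rows $g_i$ is standard Gaussian and independent of $\mathbf S=(S_i)$. In particular, the law of $\hat b$ is rotationally invariant. We put $V_i=a_nS_i$ and $\bar S_i=1+|S_i|$.

**A law of large numbers.** Let $z\in\mathbb R^n$ and $z'\in\mathbb R^{p-1}$ be standard Gaussian vectors, independent of each other and of the data. Let $f_n$ be the density of an entry of the first column before rescaling. Under both designs, $f_n\to\phi$ locally uniformly and $f_n(x)\le Ce^{-x^2/4}$.

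The mean of $N^{-1}\sum_i\delta_{(S_i,z_i)}$ has density $2\mu(a_ns)f_n(s/\Gamma_n)\phi(z)$. This converges to the density of $\Pi$. It is dominated by $Ce^{-cs^2}\phi(z)$ if $\gamma<\infty$, and by $C\mu(s)\phi(z)$ if $\gamma=\infty$. If $N\to\infty$ and $f$ is integrable against the dominating function, then
$$N^{-1}\sum_if(S_i,z_i)\to\langle f\rangle\quad\text{in probability.} \tag{5}$$

By $L^1$ approximation, it suffices to check this for continuous $f$ of compact support. Under Design G the variance is $O(1/N)$. Under Design U the variance given the unsigned first column is $O_P(1/N)$. That column is a Gaussian vector times a scalar $1+o_P(1)$, so uniform continuity reduces the conditional mean to the Gaussian case. The same argument covers the dominated integrands below that depend on $n$ through $a_n$.

**Weighted Gram matrices.** Let the $\omega_i$ be uniformly bounded functions of $\mathbf S$ with $\sum\omega_i^2\bar S_i^2=O_P(N)$. Then, in operator norm,
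$$\sum_i\omega_ix_ix_i^T=\mathrm{diag}\Big\{\sum_i\omega_iS_i^2,\ \Big(\sum_i\omega_i\Big)I_{p-1}\Big\}+O_P(\sqrt{Np}+p). \tag{6}$$
For the lower block, use Bernstein's inequality and a net of the sphere. The off-diagonal block is conditionally a Gaussian vector.

**Gaussian comparison.** We use the convex Gaussian min–max theorem [20]. For a continuous function $f$, with the minimum and maximum over compact sets, put
$$\Psi=\min_{(a,b)}\max_r\{f(a,b,r)-r^TGb\},\qquad \Psi'=\min_{(a,b)}\max_r\{f(a,b,r)-\|b\|r^Tz-\|r\|b^Tz'\}.$$
Then $P(\Psi<x)\le2P(\Psi'\le x)$. If both sets are convex and $f$ is convex–concave, then also $P(\Psi>x)\le2P(\Psi'\ge x)$. The extra variable $a$ is accommodated by applying the theorem to $(\epsilon a,b)$ and letting $\epsilon\to0$. We apply these inequalities conditionally on $\mathbf S$.

### A.2. Proof of Theorem 1

Here $N\to\infty$. Put $\epsilon_n=\kappa_n^{1/4}$. Since $n$ may be far larger than $N$, we first control the observations whose linear predictor can move appreciably.

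**Lemma 1.** *Fix $\eta>0$ and let $\mathcal B(\delta)=\{i:|x_i^T\delta|>\eta\bar S_i\}$. Then*
$$\sup_{\|\delta\|\le\epsilon_n}\Big\|\sum_{i\in\mathcal B(\delta)}x_ix_i^T\Big\|=o_P(N).$$

*Proof.* Let $\Xi_K=\sup_{\|v\|\le1}\sum_i(|g_i^Tv|-K\bar S_i)_+^2$, so that
$$\Xi_K^{1/2}=\sup_{\|v\|=1,\,\|r\|\le1}\Big\{r^TGv-K\sum_i\bar S_i|r_i|\Big\}.$$
On this index set, the increments of $r^TGv$ have variances at most those of $r^Tz+v^Tz'$. The Sudakov–Fernique inequality for processes with equal means [1, Theorem 2.2.3] gives
$$E\,\Xi_K^{1/2}\le\sqrt p+\Big\{CN\int E\big(|z_1|-K(1+|s|)\big)_+^2\,ds\Big\}^{1/2}.$$
Hence $\lim_{K\to\infty}\limsup_nE(\Xi_K/N)^{1/2}=0$.

For $v$ in the unit ball of $\mathbb R^p$, we have $|x_i^Tv|\le(K+1)\bar S_i+e_i(v)$ with $\sum e_i(v)^2\le\Xi_K$. Taking $v=\delta/\epsilon_n$ shows that, for large $n$,
$$\sum_{i\in\mathcal B(\delta)}\bar S_i^2\le\Xi_K/(\eta/\epsilon_n-K-1)^2.$$
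Thus $\sum_{i\in\mathcal B(\delta)}(x_i^Tv)^2\le\{2+o(1)\}\Xi_K$, uniformly in $v$ and $\delta$. Now let $K\to\infty$. ∎

Take $\eta\le1/4$. Since $|w'|\le w$, every $i\notin\mathcal B(\delta)$ satisfies
$$|w(V_i+x_i^T\delta)-w(V_i)|\le\omega_i:=\min\{1,\eta\bar S_ie^{\bar S_i/4}w(V_i)\}.$$
By (5) and (6), $\|\sum\omega_ix_ix_i^T\|\le C\eta N+o_P(N)$. Lemma 1 handles the other indices, and (6) also applies to $H(\beta^0)$. Letting $\eta\to0$ gives
$$\sup_{\|\beta-\beta^0\|\le\epsilon_n}\|N^{-1}H(\beta)-\mathcal I\|=o_P(1), \tag{7}$$
where $\mathcal I=\mathrm{diag}(\iota_2,\iota_0,\dots,\iota_0)$ and $\iota_k=\langle S^kw(a_0S)\rangle\in(0,\infty)$ for $k=0,2$.

Write the score as $U=\sum\psi(V_i)x_i=(U_1,U_b)$. Given the $|S_i|$, the variable $U_1$ is centered with variance $\sum S_i^2w(V_i)$. Given $\mathbf S$, the vector $U_b$ is $N\{0,\sum\psi(V_i)^2I\}$. Moreover, $\langle\psi(a_0S)^2\rangle=\iota_0$ by symmetrization in $s$. Hence $\|U\|=O_P(\sqrt{Np})=o_P(N\epsilon_n)$. By (7) and convexity, the MLE exists w.h.p. and
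$$\hat\beta-\beta^0=(N\mathcal I)^{-1}U+o_P(\sqrt{p/N}) \tag{8}$$
in Euclidean norm.

The last $p-1$ coordinates of the remainder have a rotationally invariant law, so the last one is $o_P(N^{-1/2})$. Therefore
$$\hat\beta_p=U_p/(N\iota_0)+o_P(N^{-1/2}). \tag{9}$$
With (7), this proves the claims for $T_j^0$ and $T_j$.

The same argument puts the restricted MLE in the ball in (7). Expanding $L$ about $\hat\beta$ and minimizing over $\beta_p=0$ in that ball gives $\Lambda_j=\{1+o_P(1)\}N\iota_0\hat\beta_p^2$. ∎

### A.3. Proof of Proposition 1

**Part 1: Existence and uniqueness.** As in [3], we obtain the solution from a convex problem. For $a\in\mathbb R$, $\sigma\ge0$ and $u=aS+\sigma Z$, let
$$F(a,\sigma)=\sup_r\{\langle h(r)-ru\rangle-\sigma\sqrt\kappa\|r\|\}. \tag{10}$$
Here $h$ is the binary entropy, and $r$ ranges over measurable $[0,1]$-valued functions of compact support. The function $F$ is convex and lower semicontinuous. Pinsker's inequality reads
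$$h(r)-rx\le\ell(x)-2\{r-\psi(x)\}^2, \tag{11}$$
with equality at $r=\psi(x)$.

If $\gamma=\infty$ and $a\le0$, then $F=\infty$, as one sees by taking $r=1/2$ on $[0,M]\times[-1,0]$ and letting $M\to\infty$. In all other cases $F\le\langle\ell(u)\rangle<\infty$.

Fix a point with $F<\infty$ and $\sigma>0$. In (2), $\lambda R$ increases strictly from $0$ to $\infty$ with $\lambda$, and $R\le\psi(u)$. So exactly one $\lambda$ satisfies $\lambda\|R\|=\sigma\sqrt\kappa$, and it is continuous in $(a,\sigma)$. Since $\sigma\sqrt\kappa\|r\|\ge\lambda\langle rR\rangle$, inequality (11) bounds the objective in (10) by
$$\langle\ell(m)\rangle-2\|r-R\|^2.$$
Equality holds at $r=R$, which can be approximated by its truncations. Thus $F=\langle\ell(m)\rangle$, with unique maximizer $R$.

The vector $(-\langle SR\rangle,\,-\langle ZR\rangle-\sqrt\kappa\|R\|)$ is a subgradient of $F$. It is continuous, so it is the gradient. As $\sigma\downarrow0$, its second entry tends to $-\sqrt\kappa\|\psi(aS)\|<0$, while $F(a,\sigma)\to F(a,0)$. Hence no minimizer has $\sigma=0$, and the minimizers of $F$ correspond exactly to the solutions of (3).

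For the function $R$ of a solution, the objective in (10) does not depend on $(a,\sigma)$. Two solutions therefore share the same $R$ and $m$. Then $(a-a')S+(\sigma-\sigma')Z$ is bounded, so the solutions coincide.

Let $\kappa<\kappa^*$. For $(a,\sigma)\ne0$ we have $\|u_-\|>\sigma\sqrt\kappa$. Taking $r$ proportional to a truncation of $u_-$ shows that
$$\sup_r\{-\langle ru\rangle-\sigma\sqrt\kappa\|r\|\}>0.$$
This minorant of $F$ is lower semicontinuous and positively homogeneous. So $F$ is coercive and has a minimizer.

Conversely, suppose that (3) holds, and let $\bar a$ attain $\kappa^*$. Since $R>0$ everywhere,
$$\sqrt\kappa\|R\|=-\langle R(\bar aS+Z)\rangle<\langle R(\bar aS+Z)_-\rangle\le\sqrt{\kappa^*}\|R\|.$$

**Part 2: The inequality $\sigma_*^2>\lambda_*$.** We drop the stars and suppose that $\sigma^2\le\lambda$. Regard $m$ and $R$ as functions of $u$, and put
$$\xi=u+\frac\lambda2=m+\frac{\lambda t(m)}2,\qquad q=-\frac{R'}R=\frac{\mu}{1+\lambda w},$$
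where $\mu$ and $w$ are evaluated at $m$. Thus $m$ is an odd increasing function of $\xi$. Differentiation in $u$ gives
$$q'=\frac{q(1-q)}{1+\lambda w}\Big(1-\frac{\lambda w}{1+\lambda\mu}\Big)>0. \tag{12}$$
Let $\tilde E f=\langle Rf\rangle/\langle R\rangle$. By (3) and Gaussian integration by parts,
$$\tilde ES=\tilde Em=0,\qquad -\tilde Eu=\sigma^2\tilde Eq=\lambda\tilde ER. \tag{13}$$

If $\gamma=0$, then $\langle SR\rangle=a\langle R'\rangle$ forces $a=0$. The density of $\xi$ under $\tilde E$ is then an even function times $\exp\{(\lambda\xi/\sigma^2-m)/2\}$. The exponent is odd and has the sign of $m$. So $\tilde Em>0$, contradicting (13).

Now let $\gamma>0$, $V=a_0S$ and $\alpha=a/a_0$. Under $\Pi$, the density of $V$ is proportional to $e^{v/2}K_0(v)$, where $K_0(v)=\mathrm{sech}(v/2)\phi(v/\gamma)$.

*Step 1: $\alpha>1$.* We first show that $R(y)\ge e^{-y}R(-y)$ for $y>0$. Otherwise, put $A=R(y)<B=R(-y)$ and $s=1-A-B$. By (2),
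$$e^{\lambda A}=e^{-y}\frac{1-A}A>1+\frac sB,\qquad e^{\lambda B}=e^y\frac{1-B}B<1+\frac sA .$$
Hence $s>0$ and $B\log(1+s/B)<A\log(1+s/A)$. This is impossible, because $x\log(1+s/x)$ is increasing.

Thus $\int_{-y}^yq\le y$. Since $q$ is strictly increasing, $f_0(y)=e^{y/2}R(y-\sigma^2/2)$ satisfies $f_0(y)>f_0(-y)$ for $y>0$. Convolution with $N(0,\sigma^2)$ preserves this property and produces a constant multiple of $e^{v/2}\bar R(v)$, where $\bar R(v)=ER(v+\sigma Z)$. As $\bar R$ is decreasing, $\alpha\le1$ would give
$$\langle VR\rangle\propto\int_0^\infty vK_0(v)\{e^{v/2}\bar R(\alpha v)-e^{-v/2}\bar R(-\alpha v)\}\,dv>0,$$
contrary to (3).

Put $c=1/(2\alpha)\in(0,1/2)$ and $d=\lambda/2-c\sigma^2>0$.

*Step 2: $\tilde ER\le\tilde Eq\le c$.* Let $Y=u+c\sigma^2=\xi-d$. Under $\tilde E$, the pair $(V,Y)$ has density proportional to
$$K_0(v)\,\phi\{(y-\alpha v)/\sigma\}\,f(y),\qquad f(y)=e^{cy}R(y-c\sigma^2).$$
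The function $K(y)=\int K_0(v)\phi\{(y-\alpha v)/\sigma\}\,dv$ is even and log-concave. The product formula
$$\mathrm{sech}(v/2)=\prod_{k\ge1}\Big\{1+\frac{v^2}{(2k-1)^2\pi^2}\Big\}^{-1}$$
shows that $K_0$, and hence $K$, is a mixture of centered Gaussian kernels. So $\log K$ is convex in $y^2$. It follows that the odd function
$$\chi(y)=\tilde E(\alpha V\mid Y=y)=y+\sigma^2K'(y)/K(y)$$
has $\chi(y)/y$ nondecreasing on $(0,\infty)$. It is positive there because $K_0$ is even.

Next, $\log\{f(y)/f(-y)\}=\int_0^y(2c-q_+)$, where
$$q_+(y)=q(u_1)+q(u_2),\qquad u_1=-y-c\sigma^2,\qquad u_2=y-c\sigma^2.$$
The corresponding values of $\xi$ are $d-y$ and $d+y$, so $|m(u_1)|<m(u_2)$. Thus $w$ is smaller and $\mu$ is larger at $u_2$. If $q_+(y)<1$, then $q(1-q)$ is also larger at $u_2$, and (12) gives $q_+'(y)>0$. Consequently, $q_+$ meets the level $2c$ at most once, and crosses it upward.

So on $(0,\infty)$, the difference $f(y)-f(-y)$ changes sign at most once, from positive to negative. It does change sign, at some $y_0$, because $\tilde E\chi(Y)=0$. The function $y\chi(y_0)/y_0-\chi(y)$ is nonnegative before $y_0$ and nonnegative multiples of $f(y)-f(-y)$ have the same sign as it on both sides of $y_0$. Integrating their product against $K$ yields $\tilde EY\ge0$. By (13), this means $\tilde Eq\le c$. Also $\tilde ER=(\sigma^2/\lambda)\tilde Eq\le\tilde Eq$.

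*Step 3: $\lambda\ge\lambda_c:=(1-2c)/\{c^2(1-c)\}$.* We have $q=Q_\lambda(R)$, where $Q_\lambda(r)=(1-r)/\{1+\lambda r(1-r)\}$. The tangent to $Q_{\lambda_c}$ at $r=c$ is
$$l(r)=c-\frac{1-3c+3c^2}{(1-c)^2}(r-c).$$
It is decreasing, with $l(0)\le2c<1$ and $l(1)=-(1-2c)^2/(1-c)<0$.

The cubic $1-r-l(r)\{1+\lambda_cr(1-r)\}$ has a double root at $c$ and is positive at $0$ and $1$. So it is nonnegative on $[0,1]$, which means that $Q_{\lambda_c}\ge l$ there. If $\lambda<\lambda_c$, then $\tilde Eq>l(\tilde ER)\ge c$, contradicting Step 2.

*Step 4: The contradiction.* Put $\epsilon=1-2c$ and $M=c\lambda/\epsilon$. Step 3 says that $M\ge4/(1-\epsilon^2)$. The function
$$k(m)=m+4(R-c)=m-2t(m)+2\epsilon$$
is nondecreasing, and $\tilde Ek(m)\le0$ by (13) and Step 2.

Under $\tilde E$, the density of $\xi$ is proportional to $K(\xi-d)e^{c\xi}R$. By log-concavity, $K(\xi-d)/K(\xi)$ is nondecreasing. So $k(m)$ also has nonpositive mean under the density proportional to $K(\xi)e^{c\xi}R$. Change variables to $x=m$ and add the contributions of $x$ and $-x$. This gives
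$$\int_0^\infty\omega(x)\,\mathrm{sech}(x/2)\big[\{x-2t(x)\}\sinh\vartheta(x)+2\epsilon\cosh\vartheta(x)\big]dx\le0, \tag{14}$$
where
$$\vartheta(x)=\epsilon\{Mt(x)-x\}/2,\qquad \omega(x)=K\{x+\lambda t(x)/2\}\{1+\lambda w(x)\}.$$
The weight $\omega$ is positive and nonincreasing, and $0\le x-2t(x)\le x$.

Let $x_1=0.95M\ge3.8$, so that $t(x_1)\ge\tanh1.9>0.95$. By concavity of $t$, we have $\vartheta\ge0$ on $[0,x_1]$. This interval contributes to (14) at least
$$2\epsilon\,\omega(x_1)\int_0^{x_1}\mathrm{sech}(x/2)\,dx\ge4\epsilon\,\omega(x_1)\arcsin0.95>5\epsilon\,\omega(x_1).$$
For $x>x_1$ we have $\vartheta(x)\ge-\epsilon(x-x_1)/2$. The remaining contribution is therefore at least $-\omega(x_1)$ times
$$\int_{x_1}^\infty2xe^{-x/2}\sinh\frac{\epsilon(x-x_1)}2\,dx=\epsilon e^{-x_1/2}\Big\{\frac{4x_1}{1-\epsilon^2}+\frac{16}{(1-\epsilon^2)^2}\Big\}\le1.95\,\epsilon M^2e^{-0.475M}.$$
Since $M^2e^{-0.475M}\le(2/0.475)^2e^{-2}<2.41$, the last quantity is below $4.7\epsilon$. So the integral in (14) is positive, a contradiction. ∎

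### A.4. Proof of Theorem 2

Gaussian comparison was applied to logistic regression in [17]. The trimming argument in Part 2 and the removal of one column in Part 3 follow [10, 19]. Here all estimates must hold on the scale $N$, with no bound on $n/N$. In Parts 1–4 we have $0<\kappa\le\kappa^*$, so $p\asymp N$.

**Part 1: Location of the MLE and size of the residuals.** For $|\epsilon|<4$, let
$$L^\epsilon(\beta)=\max_{r\in[0,1]^n}\Big\{\sum_ih(r_i)-\frac\epsilon2\|r\|^2-r^TX\beta\Big\}.$$
The objective is concave in $r$, and $L^0=L$. After optimizing the direction of $b$ with $\|b\|=\sigma$, the comparison problem has objective
$$NF_n^\epsilon(a,\sigma)=\max_{r\in[0,1]^n}\Big\{\sum_ih(r_i)-\frac\epsilon2\|r\|^2-r^T(a\mathbf S+\sigma z)-\sigma\|z'\|\|r\|\Big\}.$$

Substitute $r_i=r(S_i,z_i)$ for a compactly supported function $r$. This gives an affine minorant of $F_n^0$, whose coefficients converge by (5) to those in (10). A finite covering and the comparison theorem then show that, for compact $\mathcal D\subset\mathbb R\times[0,\infty)$ and $x<\min_{\mathcal D}F$,
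$$\min\{L(a,b):(a,\|b\|)\in\mathcal D\}>Nx\quad\text{w.h.p.} \tag{15}$$

For an upper bound, fix $(a,\sigma)$ with $\sigma>0$ and $F<\infty$, and take $\lambda$ and $R$ from Section A.3. Put $r_i^*=R(S_i,z_i)$ and $\lambda_n=\sigma\|z'\|/\|r^*\|$, so that $\lambda_n\to\lambda$ in probability. Use $\sigma\|z'\|\|r\|\ge\lambda_nr^Tr^*$, apply (11), and maximize over each $r_i\in\mathbb R$. This yields
$$NF_n^\epsilon(a,\sigma)\le\sum_i\Big\{\ell(m_i)-\frac{2\epsilon}{4+\epsilon}\psi(m_i)^2\Big\},\qquad m_i=aS_i+\sigma z_i+\lambda_nr_i^*.$$
Replacing $\lambda_n$ by $\lambda$ costs $O(|\lambda_n-\lambda|\sum r_i^*)=o_P(N)$. By (5) and the comparison theorem,
$$N^{-1}\min_{\|b\|\le\sigma}L^\epsilon(a,b)\le F(a,\sigma)-\frac{2\epsilon}{4+\epsilon}\|R\|^2+o_P(1). \tag{16}$$

Let $\kappa<\kappa^*$. Apply (16) at $(a_*,\sigma_*)$ with $\epsilon=0$. Apply (15) to a large rectangle $[-M,M]\times[0,M]$ with a small neighborhood of $(a_*,\sigma_*)$ removed. The minimum of $L$ over $\{|a|\le M,\|b\|\le M\}$ is then interior w.h.p., and hence global. So the MLE exists w.h.p., and in probability
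$$(\hat a,\|\hat b\|)\to(a_*,\sigma_*),\qquad L(\hat\beta)/N\to F(a_*,\sigma_*). \tag{17}$$

The residual vector $\hat r=\psi(X\hat\beta)$ satisfies $X^T\hat r=0$. Hence $L^\epsilon\ge L(\hat\beta)-\epsilon\|\hat r\|^2/2$ everywhere. Comparing with (16) for small $\epsilon$ of both signs gives
$$\|\hat r\|^2/N\to\|R\|^2=\kappa\sigma_*^2/\lambda_*^2\quad\text{in probability.} \tag{18}$$

**Part 2: Curvature.** We claim that for each $M$ there is $c>0$ such that, w.h.p.,
$$H(\beta)\succeq cNI\quad\text{for all }\|\beta\|\le M. \tag{19}$$
Since $\kappa\le\Gamma/2$, we can choose $M_1$ with $\Pi(|S|\le M_1)>3\kappa/2$. Let $\mathcal J_0=\{i:|S_i|\le M_1\}$, so that $|\mathcal J_0|\asymp N$ w.h.p.

For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt k$, except with probability $2e^{-x^2/2}$ [9]. In particular, $\|X_{\mathcal J_0}\|\le C\sqrt N$ w.h.p.

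For small $\eta$, w.h.p. every $\mathcal J\subset\mathcal J_0$ with $|\mathcal J_0\setminus\mathcal J|\le\eta N$ has $|\mathcal J|\ge1.4p$ and $\|\mathbf S_{\mathcal J}\|\ge c\sqrt N$. The projection of $G_{\mathcal J}$ orthogonal to $\mathbf S_{\mathcal J}$ has smallest singular value at least $0.1\sqrt p$, except with conditional probability $e^{-c'p}$, where $c'$ is absolute. There are $\exp\{O(\eta\log(1/\eta))N\}$ such sets. For small $\eta$, a union bound therefore gives $X_{\mathcal J}^TX_{\mathcal J}\succeq cNI$ for all of them, with a new constant $c$.

If $\|\beta\|\le M$, all but $\eta N$ indices of $\mathcal J_0$ satisfy $|x_i^T\beta|\le CM/\sqrt\eta$. Their weights in $H(\beta)$ are bounded below, which proves (19).

**Part 3: Proof of (a).** Write $X=(X_0,g)$, where $g$ is the last column. Let $\check\beta$ be the MLE under $\beta_p=0$, and put
$$\check r=\psi(X\check\beta),\qquad W=\mathrm{diag}\{w(X\check\beta)\},\qquad \check H=X^TWX.$$
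Then $\check\beta$, $\check r$ and $W$ are independent of $g$, and (17)–(18) apply to this fit.

We first dispose of observations far from the decision boundary. Let $\mathcal N=\{i:|S_i|\le N^{0.6}\}$, so that $|\mathcal N|=O_P(N^{1.6})$. The density bound in Section A.1 and a first moment calculation show that, w.h.p., for all $i$,
$$S_i\ge-N^{0.6},\qquad \|g_i\|\le\sqrt p+\sqrt N+|S_i|^{1/2}.$$
If $\gamma<\infty$, then $\mathcal N$ contains all indices w.h.p. If $\gamma=\infty$, then $a_*>0$, and w.h.p. $x_i^T\beta\ge a_*S_i/2$ for all $i\notin\mathcal N$ and $\|\beta-\check\beta\|\le a_*/4$. On this ball, the indices outside $\mathcal N$ contribute $O_P(e^{-\sqrt N})$ to $L$ and its first two derivatives, which is negligible below. For the other indices, (19) gives
$$\max_{i\in\mathcal N}\|x_i\|_{\check H^{-1}}=O_P(N^{0.1}), \tag{20}$$
where $\|x\|_B^2=x^TBx$.

Define
$$\tilde g=g-X_0(X_0^TWX_0)^{-1}X_0^TWg,\qquad D=\tilde g^TW\tilde g=1/(\check H^{-1})_{pp},\qquad Q=g^T\check r.$$
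Then $D\ge cN$ w.h.p. and $Q=O_P(\sqrt N)$. The Newton step from $\check\beta$ is $\delta=Q\check H^{-1}e_p$. It satisfies
$$\delta_p=Q/D,\qquad X\delta=(Q/D)\tilde g,\qquad \|\delta\|_{\check H}=|Q|/\sqrt D=O_P(1).$$

Given $X_0$, the $\tilde g_i$ with $i\in\mathcal N$ are centered Gaussian variables whose standard deviations are uniformly $O_P(N^{0.1})$. Hence $\max_{\mathcal N}|x_i^T\delta|=o_P(N^{-1/3})$.

Up to the negligible terms, $\nabla L(\check\beta+\delta)=\sum_{\mathcal N}\rho_ix_i$ with $|\rho_i|\le W_{ii}(x_i^T\delta)^2$, because $|w'|\le w$. The $\check H^{-1}$-norm of this sum is at most
$$\Big(\sum_{\mathcal N}\rho_i^2/W_{ii}\Big)^{1/2}\le\max_{\mathcal N}|x_i^T\delta|\,\|\delta\|_{\check H}=o_P(N^{-1/3}).$$

Let $\mathcal E=\{\beta:\|\beta-\check\beta-\delta\|_{\check H}\le N^{-1/4}\}$. By (20), the predictors indexed by $\mathcal N$ vary by $o_P(1)$, uniformly over the convex hull of $\mathcal E$ and $\check\beta$. On that set, $H(\beta)=\{1+o_P(1)\}\check H$ as quadratic forms. So w.h.p. $L$ is larger on the boundary of $\mathcal E$ than at its center, and $\hat\beta\in\mathcal E$. It follows that
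$$\sqrt D\,\hat\beta_p=\frac Q{\sqrt D}+o_P(1),\qquad T_j=\frac Q{\sqrt D}+o_P(1),\qquad \Lambda_j=\frac{Q^2}D+o_P(1). \tag{21}$$

It remains to find the limit of $D/N$. We have $D=g^TPg$, where $P$ depends only on $X_0$ and $0\preceq P\preceq W$. Since $w\le\ell$,
$$\mathrm{tr}\,P\le L(\check\beta)\le L(\beta^0)=O_P(N).$$
Thus $D/N=d_n+o_P(1)$, where $d_n=\mathrm{tr}\,P/N$. The variable $\zeta=Q/\|\check r\|$ is standard normal and independent of $d_n$. By (18) and (21),
$$\sqrt N\hat\beta_p=\zeta\|R\|/d_n+o_P(1).$$
On the other hand, (17) and rotational invariance give $\sqrt N\hat\beta_p\to N(0,\sigma_*^2/\kappa)$. Comparing characteristic functions,
$$E\exp(-x\|R\|^2/d_n^2)\to\exp(-x\sigma_*^2/\kappa)\quad\text{for all }x\ge0 .$$
So $d_n\to\sqrt\kappa\|R\|/\sigma_*=\kappa/\lambda_*$ in probability. Hence $Q/\sqrt D\to N(0,\sigma_*^2/\lambda_*)$, and (a) follows from (21) and Proposition 1.

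**Part 4: Proof of (b).** Now $F$ has no minimizer. For each $M$, some point with $\sigma>0$ has a smaller value of $F$ than the minimum over $[-M,M]\times[0,M]$. By (15) and (16), w.h.p. the MLE either does not exist or satisfies $\max(|\hat a|,\|\hat b\|)>M$.

When it exists, w.h.p.
$$CN\ge L(\beta^0)\ge L(\hat\beta)\ge\sum_{i\in\mathcal J_0}(x_i^T\hat\beta)_-\ge cN|\hat a|-CN\|\hat b\|.$$
So $\|\hat b\|$ diverges in probability on the event of existence. By rotational invariance, so does $\sqrt N|\hat\beta_p|$. Finally, (19) at $\beta^0$ gives $|T_j^0|\ge c\sqrt N|\hat\beta_p|$ w.h.p.

**Part 5: Proof of (c).** Choose $a\ne0$ with $\langle(aS+Z)_-^2\rangle<\kappa$, and let
$$\Psi=\min_{\|b\|\le1}\ \max_{r\ge0,\,\|r\|\le1}\{-r^T(a\mathbf S+Gb)\}.$$
Its comparison value is at most $\{\|(a\mathbf S+z)_-\|-\|z'\|\}_+$, which is zero w.h.p. by (5). Letting $x\downarrow0$ in the comparison theorem gives $P(\Psi>0)\to0$. Thus w.h.p. some nonzero $\beta$ has $X\beta\ge0$. The loss is nonincreasing in that direction, so the MLE does not exist. ∎

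### A.5. Proof of Theorem 3

Sufficiency is Theorem 1. If (4) fails, pass to a subsequence along which $\gamma_n$, $\kappa_n$ and $N$ converge in $[0,\infty]$ and $\lim\kappa_n>0$.

If $N$ stays bounded, Jensen's inequality gives
$$P(S_i>0\text{ for all }i)=E\prod_i\mu(|\theta_i|)\ge\exp\Big\{-\sum_iE\ell(|\theta_i|)\Big\}\ge e^{-CN}.$$
The MLE then fails to exist with probability bounded away from zero.

If $N\to\infty$, Theorem 2 proves necessity in (a) and (b). For (c), note also that $A(\hat\beta)\preceq A(0)$. Thus $|T_j^0|\ge|T_j|$ when $\beta_0=0$, and Theorem 2(a) rules out a standard normal limit for $T_j^0$ too. ∎

### A.6. Proof of Theorem 4

Put $\varrho=B_j/\gamma_n$. In the canonical form, the last basis vector can be chosen so that the original error $(\hat\beta_j-\beta_{0,j})/(\Sigma^{-1})_{jj}^{1/2}$ equals
$$\varrho\Gamma_n(\hat a-a_n)+(1-\varrho^2)^{1/2}\hat\beta_p. \tag{22}$$
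By (7), both standard errors of this contrast equal
$$\{1+o_P(1)\}N^{-1/2}\{\varrho^2\Gamma_n^2/\iota_2+(1-\varrho^2)/\iota_0\}^{1/2}. \tag{23}$$
In view of (9), it remains to expand $\hat a$.

Let $D_i=x_i^T(\hat\beta-\beta^0)$, and let $\psi_i,w_i,t_i$ denote values at $V_i$. Since $\psi'=-w$ and $\psi''=tw$, the first score equation is
$$0=U_1-(\hat a-a_n)\sum S_i^2w_i-\sum S_iw_ig_i^T\hat b+\frac12\sum S_it_iw_iD_i^2+\sum e_i, \tag{24}$$
where the $e_i$ are Taylor remainders.

*The remainders.* Fix $0<\eta\le a_0/4$. For $i\in\mathcal B(\hat\beta-\beta^0)$ we have $|S_i|\le|D_i|/\eta$, and $|S_i|w_i$ is bounded because $a_0>0$. Hence $|e_i|\le C_\eta D_i^2$. These terms sum to $o_P(p)$ by Lemma 1 and (8).

For the other indices, $|w''|\le w$ gives $|e_i|\le\eta\bar S_i^2e^{a_0\bar S_i/4}w_iD_i^2$. These terms sum to $\eta\,O_P(p)$ by (6). Therefore $\sum e_i=o_P(p)$.

*The cross term.* Put $v=(S_iw_i)$ and $r=(\psi_i)$. By (8),
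$$v^TG\hat b=(N\iota_0)^{-1}v^TGG^Tr+o_P(p).$$
Given $\mathbf S$, the variable $v^TGG^Tr$ has mean $(p-1)v^Tr$ and standard deviation $O_P(N\sqrt p)$. Also $v^Tr/N\to\langle Sw(a_0S)\psi(a_0S)\rangle=0$, since the integrand times the density is odd in $s$. So the cross term is $o_P(p)+O_P(\sqrt p)$.

*The quadratic term.* By (8),
$$N(\hat a-a_n)^2=O_P(1)+o_P(p),\qquad N\|\hat b\|^2=p/\iota_0+O_P(\sqrt p)+o_P(p).$$
Put $\iota_1=\langle S\,t(a_0S)w(a_0S)\rangle>0$. By (6), the quadratic term in (24) equals $p\iota_1/(2\iota_0)+O_P(\sqrt p)+o_P(p)$.

Since $p=o(N)$, equation (24) becomes
$$\hat a-a_n=\frac{U_1}{N\iota_2}+\frac pN\cdot\frac{\iota_1}{2\iota_0\iota_2}+o_P\big(p/N+N^{-1/2}\big). \tag{25}$$
Lyapunov's theorem gives $U_1/\sqrt{N\iota_2}\to N(0,1)$. The variable $U_p/\|r\|$ is standard normal and independent of $\mathbf S$. Moreover,
$$\Gamma_n\nu_k/a_n^k\to\iota_k,\qquad k=0,1,2.$$
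Substituting (9) and (25) into (22) and dividing by (23) gives the stated representation.

Finally, $\liminf\gamma_n>0$ implies $\nu_k\asymp1/\gamma_n$ and $B_j^2+1-\varrho^2\asymp1+B_j^2$. Hence
$$\Delta_j^2\asymp p^2\gamma_n\min(1,B_j^2)/n.$$
By the representation, each statistic has a standard normal limit exactly when $\Delta_j\to0$. ∎
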